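\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{The Price of Position Neutrality under Uncertain Self-Rank in the Secretary Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hiring rule for $n$ applicants is neutral if an applicant with a given self-rank prior is indifferent among all interview positions. For every prior, we determine the largest probability with which a neutral rule selects the best applicant, within a factor of six in general and to first order whenever it tends to zero. For the truncated geometric prior it is asymptotic, uniformly in $q\in[0,1]$, to $1+b-\sqrt{(1+b)^2-1/2}$, where $b=(1-q)\log n/(4-2q)$. For a fixed known rank $j\ge3$ it is asymptotic to $((j-2)\log n)^{-1/(j-1)}$. Rules may hire nobody, but both formulas persist under compulsory hiring, the first provided that $n(1-q)\to\infty$.
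\end{abstract}

\begin{keyword}
secretary problem \sep optimal stopping \sep interview positioning \sep incentive compatibility \sep rank uncertainty \sep truncated geometric distribution
\end{keyword}

\end{frontmatter}

\section{Introduction}

In the secretary problem, a threshold rule selects the best of $n$ randomly ordered applicants with probability tending to $1/e$ \citep{GilbertMosteller1966}. An applicant facing that rule would not agree to a random position. \citet{Glass2012} found her preferred position when she knows her rank, and \citet{McGrath2025} let the employer set the threshold in anticipation of her choice. \citet{Islas2026} gave her a truncated geometric prior on her rank. In that model only the first eligible and the last position can be optimal, and they are tied for at most one value of the parameter. We ask what it costs the employer to make \emph{all} $n$ positions tie for such an applicant.

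To our knowledge, the answer is available for only two priors. For the uniform prior, the requirement is the incentive compatibility of \citet{BJS2014}, who obtained the limiting value $1-1/\sqrt2$, and $1/4$ when somebody must be hired. \citet{AdlerTruong2016} studied the same requirement under other objectives. For an applicant who is sure that she is the best, the answer is $1/(1+H_{n-1})$, where $H_n=\sum_{k\le n}1/k$. This is the value of the game of \citet{GilbertMosteller1966} in which an opponent places the best applicant. These two priors are the endpoints of the geometric family.

Let $n\ge3$, and let $\pi=(\pi_1,\ldots,\pi_n)$ be the applicant's prior on her absolute rank, rank $1$ being the best. The employer knows $\pi$, observes relative ranks, and commits to a rule, which may randomize and may hire nobody. Once the applicant has a position, the others fill the remaining positions uniformly at random. The rule is \emph{neutral at level $p$} if her hiring probability, averaged over $\pi$, equals $p$ at every position. Let $W_n(\pi)$ be the largest probability that a neutral rule selects the best applicant when the order is uniformly random. We write $W_n(q)$ for its value under the truncated geometric prior
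\[
\pi_j=\frac{q^{j-1}}{1+q+\cdots+q^{n-1}},\qquad 0\le q\le1,
\]
and $\delta_j$ for the prior concentrated on rank $j$.

Section~\ref{sec:conditional} expresses $W_n(\pi)$ as a linear program, by the method of \citet{BJS2014}. Section~\ref{sec:finite} evaluates it for every prior within a factor of six, and with relative error tending to zero as the value tends to zero. It also identifies an exactly optimal rule for each nonincreasing prior. The main result, in Section~\ref{sec:geometric}, is that uniformly in $q\in[0,1]$,
\[
W_n(q)\sim\Phi\!\left(\frac{(1-q)\log n}{4-2q}\right),
\qquad
\Phi(b)=1+b-\sqrt{(1+b)^2-\tfrac12}.
\]
Thus the success probability stays bounded away from zero exactly when $1-q=O(1/\log n)$. It tends to $1-1/\sqrt2$ exactly when $1-q=o(1/\log n)$.

Section~\ref{sec:glass} treats Glass's applicant of known rank $j$. There the transition occurs at $j$ of order $\log\log n$, and beyond it the full $1/e$ is recovered. Section~\ref{sec:compulsory} considers an employer who must hire, as in the model of \citet{Islas2026}.

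\section{Rank-conditional analysis}
\label{sec:conditional}

In a uniformly random order, let $R_k$ and $Y_k$ be the absolute and relative ranks at position $k$. The $Y_k$ are independent, and $Y_k$ is uniform on $\{1,\ldots,k\}$. For a rule that hires at position $T\in\{1,\ldots,n,\infty\}$, put
\[
x_{k,i}=P(T=k\mid Y_k=i),\qquad
c_k=\frac1k\sum_{i=1}^kx_{k,i},\qquad
S_k=1-\sum_{l<k}c_l .
\]
We call $c_k=P(T=k)$ the \emph{cost} of row $k$ of the array $x$. The event $\{T\ge k\}$ has probability $S_k$ and is independent of $Y_k$, so
\begin{equation}\label{eq:feasible}
0\le x_{k,i}\le S_k,\qquad 1\le i\le k\le n.
\end{equation}
Conversely, an array satisfying \eqref{eq:feasible} is realized by accepting relative rank $i$ with probability $x_{k,i}/S_k$ whenever position $k$ is reached.

Since $R_k$ is a function of $Y_k,\ldots,Y_n$, it is conditionally independent of $\{T=k\}$ given $Y_k$. Hence the success probability is $n^{-1}\sum_kx_{k,1}$, and neutrality at level $p$ means that, for every $k$,
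\begin{equation}\label{eq:neutral}
\sum_{i=1}^kw_{k,i}x_{k,i}=p,
\qquad\text{where}\quad
w_{k,i}=\sum_{j=1}^n\pi_jP(Y_k=i\mid R_k=j).
\end{equation}
So $W_n(\pi)$ is the maximum of a linear function on the polytope defined by \eqref{eq:feasible} and \eqref{eq:neutral}. This polytope contains the constant array $1/n$.

Each row of $w$ sums to one. Let $Z_{k,i}$ be the $i$th smallest element of a uniformly random $k$-subset of $\{1,\ldots,n\}$. It has the law of $R_k$ given $Y_k=i$, and Bayes' rule gives
\begin{equation}\label{eq:bayes}
k\,w_{k,i}=n\,E[\pi_{Z_{k,i}}].
\end{equation}
Define
\[
\rho_k=w_{k,1}=\sum_{j=1}^n\pi_j\frac{\binom{n-k}{j-1}}{\binom{n-1}{j-1}},
\qquad M_k=\max_iw_{k,i},
\]
\[
D=\sum_{k=1}^n\frac1{kM_k},
\qquad z_k=\frac1{D\rho_k}\in(0,\infty].
\]
Here $\rho_k$ is the applicant's probability of being a record at position $k$. In particular, $\rho_{r+1}$ is the value of the Early position in \citet{Islas2026}. It is nonincreasing in $k$, so $z_k$ is nondecreasing.

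Deleting a random element from a uniform $(k+1)$-subset shows that the law of $Z_{k,i}$ is a mixture of the laws of $Z_{k+1,i}$ and $Z_{k+1,i+1}$. By \eqref{eq:bayes},
\begin{equation}\label{eq:monotone}
kM_k\le(k+1)M_{k+1},
\qquad\text{and hence}\qquad
\frac1{M_k}\le\sum_{l\le k}\frac1{lM_l}\le D.
\end{equation}

\begin{proposition}[Cost of neutrality]\label{prop:cost}
Let $\pi$ be any prior.

\noindent(a) Every rule that is neutral at level $p$ satisfies
\[
c_k\ge\frac p{kM_k},\qquad pD\le1,\qquad \rho_kx_{k,1}\le p,\qquad x_{k,1}\le z_k.
\]

\noindent(b) Suppose that $p,y_1,\ldots,y_n\ge0$ satisfy, for every $k$,
\begin{equation}\label{eq:budget}
\rho_ky_k\le p,\qquad
\max\Bigl\{y_k,\frac p{M_k}\Bigr\}+\sum_{l<k}\frac{y_l}l+pD\le1.
\end{equation}
Then $W_n(\pi)\ge n^{-1}\sum_ky_k$.
\end{proposition}

\begin{proof}
Equation \eqref{eq:neutral} gives $\rho_kx_{k,1}\le p\le kM_kc_k$. Together with $\sum_kc_k\le1$, this proves (a).

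For (b), start row $k$ at $(y_k,0,\ldots,0)$ and add $(p-\rho_ky_k)/M_k$ to an entry $i$ with $w_{k,i}=M_k$. Then \eqref{eq:neutral} holds and $x_{k,1}\ge y_k$. If $i=1$, the resulting entry is $p/M_k$, so in every case no entry exceeds $\max\{y_k,p/M_k\}$. Since $c_k\le y_k/k+p/(kM_k)$, condition \eqref{eq:budget} implies \eqref{eq:feasible}.
\end{proof}

\section{Finite-$n$ values}
\label{sec:finite}

The sequence $z_k$ determines $W_n(\pi)$ up to a constant factor, whatever the shape of the prior. For $s,a>0$ put
\[
\Gamma(s,a)=\frac1n\sum_{k=1}^n\min\{s,az_k\},\qquad
U=\Gamma(1,1),\qquad
G=\sup_{0<a<1}\Gamma(1-a,a).
\]
The function $\Gamma$ is nondecreasing and homogeneous of degree one. Therefore $\Gamma(s,a)\le(s+a)G$ and $U/2\le G\le U$.

\begin{theorem}[Arbitrary priors]\label{thm:general}
For every $n\ge3$ and every prior $\pi$,
\[
\frac U6\le W_n(\pi)\le U
\qquad\text{and}\qquad
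\left|\frac{W_n(\pi)}G-1\right|\le7\sqrt U .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:cost}(a) gives $W_n(\pi)\le U$. Next take $p=1/(3D)$, with $y_k=\frac13\min\{1,z_k\}$ for $k>n/2$ and $y_k=0$ otherwise. By \eqref{eq:monotone} and $\sum_{n/2<l<n}1/l\le1$, each of the three terms in the second condition of \eqref{eq:budget} is at most $1/3$. Since $z_k$ is nondecreasing, Proposition~\ref{prop:cost}(b) gives $W_n(\pi)\ge U/6$.

It follows that $1/6\le W_n(\pi)/G\le2$, which proves the second assertion when $U>1/4$. Suppose now that $\varepsilon=\sqrt U\le1/2$, and let $K=\lceil\varepsilon n\rceil$. At least $(1-\varepsilon)n\ge n/2$ indices satisfy $k\ge K$. Thus $\min\{1,z_K\}\le2U<1$, so that $z_K\le2U$, or equivalently $1/\rho_K\le2\varepsilon^2D$. For $k\ge K$, \eqref{eq:monotone} gives
\[
\frac1{kM_k}\le\frac1{K\rho_K}\le\frac{2\varepsilon D}n,
\]
while $M_k\ge\rho_K$ for $k<K$. Consequently,
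\begin{equation}\label{eq:tail}
\sum_{k\ge K}\frac1{kM_k}\le2\varepsilon D,
\qquad
\max_{1\le k\le n}\frac1{M_k}\le2\varepsilon D.
\end{equation}

Consider a rule that is neutral at level $p$, and put $a=pD\in[0,1]$. For $k\ge K$, Proposition~\ref{prop:cost}(a) and \eqref{eq:tail} give $S_k\le1-a+2\varepsilon$, and therefore
\[
x_{k,1}\le\min\{1-a+2\varepsilon,\,(a+\varepsilon)z_k\}.
\]
These positions contribute at most $(1+3\varepsilon)G$ to the success probability. There are fewer than $\varepsilon n$ other positions, and each has $x_{k,1}\le z_K\le4G$. Hence $W_n(\pi)\le(1+7\varepsilon)G$.

Conversely, fix $a\in(0,1)$, and let $\gamma=1/(1+3\varepsilon)$ and $p=\gamma a/D$. Put $y_k=\gamma\min\{1-a,az_k\}$ for $k\ge K$ and $y_k=0$ otherwise. Then $\rho_ky_k\le p$, and
\[
\max\Bigl\{y_k,\frac p{M_k}\Bigr\}\le\gamma(1-a+2\varepsilon),\qquad
\sum_l\frac{y_l}l\le\frac{\gamma nU}K\le\gamma\varepsilon,\qquad
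pD=\gamma a.
\]
These bounds add up to one, so \eqref{eq:budget} holds. As $z_k$ is nondecreasing, we obtain $W_n(\pi)\ge\gamma(1-\varepsilon)\Gamma(1-a,a)$. Taking the supremum over $a$ gives $W_n(\pi)\ge(1-4\varepsilon)G$.
\end{proof}

Now let $\pi_1\ge\cdots\ge\pi_n$. By \eqref{eq:bayes}, $w_{k,i}$ is nonincreasing in $i$, so $M_k=\rho_k\ge\pi_1$. The \emph{best-first rule} of level $p\ge0$ is built row by row. In row $k$, raise $x_{k,1}$, then $x_{k,2}$, and so on, each from $0$ to at most $S_k$, and stop as soon as \eqref{eq:neutral} holds. The row can be completed exactly when $S_k\ge p$. Call $p$ \emph{admissible} if all $n$ rows can be completed, and write $S_k(p)$ for the resulting values of $S_k$.

\begin{theorem}[Nonincreasing priors]\label{thm:finite}
If $\pi_1\ge\cdots\ge\pi_n$, then some best-first rule is optimal, and
\[
W_n(\pi)=\max_{p\ \mathrm{admissible}}\ \frac1n\sum_{k=1}^n\min\Bigl\{S_k(p),\frac p{\rho_k}\Bigr\}.
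\]
\end{theorem}

\begin{proof}
Let $x'$ be neutral at level $p$, and let $S'_k$ be its probability of reaching position $k$. By \eqref{eq:feasible} and \eqref{eq:neutral}, $S'_k\ge p$. Suppose that $S_k(p)\ge S'_k$, as holds for $k=1$. Then row $k$ of the best-first rule can be completed. Because $w_{k,i}$ is nonincreasing in $i$, this row has the least cost among all rows with entries in $[0,S_k(p)]$ that satisfy \eqref{eq:neutral}. Row $k$ of $x'$ is one of these, so $S_{k+1}(p)\ge S'_{k+1}$. By induction $p$ is admissible, and the best-first rule has
\[
x_{k,1}=\min\{S_k(p),p/\rho_k\}\ge x'_{k,1}
\]
for every $k$.
\end{proof}

\begin{remark}[The most expensive belief]\label{rem:worst}
For $\pi=\delta_1$ we have $\rho_k=1$ and $S_k(p)=1-pH_{k-1}$, which recovers $W_n(\delta_1)=1/(1+H_{n-1})$. No prior is asymptotically worse:
\[
\inf_\pi W_n(\pi)\sim\frac1{\log n}.
\]
Indeed, fix $\varepsilon\in(0,1)$ and let $K=\lceil\varepsilon n\rceil$. Since $M_k\ge\rho_K$ for $k\le K$ and $kM_k\ge K\rho_K$ for $k>K$, we have $D\rho_K\le H_n+1/\varepsilon$. Hence $G\ge(1-\varepsilon)/(1+H_n+1/\varepsilon)$ for every prior. Now apply the second assertion of Theorem~\ref{thm:general} if $U\le(\log n)^{-1/2}$, and the first otherwise.
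\end{remark}

\section{Asymptotic value under the geometric prior}
\label{sec:geometric}

Theorem~\ref{thm:general} is sharp when the value tends to zero. The next proposition covers the remaining range of $q$. It uses only that the prior is nonincreasing and nearly constant over the first few ranks.

\begin{proposition}[Locally flat priors]\label{prop:flat}
For each $n$, let $\pi=\pi^{(n)}$ be nonincreasing. Suppose that $\pi_j/\pi_1\to1$ for each fixed $j$, and that $\pi_1D\to1+2b$ with $0\le b<\infty$. Then $W_n(\pi)\to\Phi(b)$.
\end{proposition}

\begin{proof}
Put $g_{k,i}=E[\pi_{Z_{k,i}}]/\pi_1\le1$ and $g_k=g_{k,1}$. By \eqref{eq:bayes},
\begin{equation}\label{eq:g}
\frac{\pi_1}{\rho_k}=\frac k{ng_k},
\qquad
\pi_1D=\frac1n\sum_{k=1}^n\frac1{g_k}.
\end{equation}
Fix $i$ and $\varepsilon>0$. For $k\ge\varepsilon n$ we have $E[Z_{k,i}]=i(n+1)/(k+1)\le i/\varepsilon$. Markov's inequality gives $g_{k,i}\ge(\pi_J/\pi_1)(1-i/(\varepsilon J))$ for each fixed $J$. Thus $g_{k,i}\to1$ uniformly in $k\ge\varepsilon n$. Using this in \eqref{eq:g}, and subtracting the terms with $k\ge tn$ from $\pi_1D$, we find for each $t\in(0,1]$ that
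\begin{equation}\label{eq:limits}
\frac{\pi_1}{\rho_{\lceil tn\rceil}}\to t,
\qquad
\frac1n\sum_{k<tn}\frac1{g_k}\to2b+t.
\end{equation}

For $0\le\lambda\le1/(1+2b)$ define
\[
F(\lambda)=\int_0^1\min\{\lambda t,\,1-\lambda(2b+t)\}\,dt.
\]
If $\lambda\le1/(2+2b)$, then $F(\lambda)=\lambda/2$. Otherwise, with $\kappa=(1+b)^2-\frac12$,
\[
F(\lambda)=1+b-\frac1{4\lambda}-\kappa\lambda .
\]
Since $1+2b<2\sqrt\kappa<2+2b$, the maximum of $F$ is $\Phi(b)$, attained at $\lambda^*=1/(2\sqrt\kappa)<1/(1+2b)$.

For the upper bound, let an optimal rule have level $\lambda_n\pi_1$. By Proposition~\ref{prop:cost}(a) and \eqref{eq:g}, we have $\lambda_n\pi_1D\le1$ and
\[
x_{k,1}\le\min\Bigl\{\frac{\lambda_n\pi_1}{\rho_k},\ 1-\frac{\lambda_n}n\sum_{l<k}\frac1{g_l}\Bigr\}.
\]
The success probability equals $\int_0^1x_{\lceil tn\rceil,1}\,dt$. Along any subsequence on which $\lambda_n\to\lambda$, \eqref{eq:limits} and bounded convergence show that it is at most $F(\lambda)+o(1)$. Hence $\limsup W_n(\pi)\le\Phi(b)$.

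For the lower bound, use the best-first rule of level $p=\lambda^*\pi_1$. Let $\sigma=\frac12(1-\lambda^*(1+2b))>0$. Choose $\varepsilon\in(0,1)$ with $\lambda^*\varepsilon<\sigma$, and an integer $m>\lambda^*/\sigma$. Then $\gamma_n=\min_{k\ge\varepsilon n}g_{k,m}\to1$. We claim that, for large $n$, each row can be completed and
\begin{equation}\label{eq:claim}
c_k\le\frac{\lambda^*}{\gamma_n\,n\,g_k}.
\end{equation}
Assume this for the rows before $k$. Then $S_k\ge1-\lambda^*\pi_1D/\gamma_n\ge\sigma$. If $k<\varepsilon n$, then $p/\rho_k\le p/\rho_{\lceil\varepsilon n\rceil}<\sigma$ by \eqref{eq:limits}. Only the first entry is used, and $c_k=\lambda^*/(ng_k)$. If $k\ge\varepsilon n$, then $w_{k,i}\ge\gamma_n\pi_1$ for $i\le m$, so
\[
S_k\sum_{i\le m}w_{k,i}\ge\sigma m\gamma_n\pi_1\ge p.
\]
The row is completed within its first $m$ entries, and $c_k\le p/(kw_{k,m})\le\lambda^*/(\gamma_nn)$. None of the requirements on $n$ depends on $k$, so the claim follows by induction.

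This rule has $x_{k,1}=\min\{S_k,p/\rho_k\}$. By \eqref{eq:limits}, \eqref{eq:claim} and Fatou's lemma, its success probability is at least $F(\lambda^*)-o(1)$.
\end{proof}

\begin{theorem}[Asymptotic value]\label{thm:main}
Let $b_n(q)=(1-q)\log n/(4-2q)$. Then
\[
\boxed{\ \lim_{n\to\infty}\ \sup_{0\le q\le1}\left|\frac{W_n(q)}{\Phi(b_n(q))}-1\right|=0.\ }
\]
In particular, $W_n(q_n)\to\Phi(c/2)$ if $(1-q_n)\log n\to c<\infty$, and for fixed $q<1$,
\[
W_n(q)\sim\frac{2-q}{2(1-q)\log n}.
\]
\end{theorem}

\begin{proof}
Here $g_k=E[q^{Z_{k,1}-1}]=A_k/\binom nk$, where
\[
A_k=\sum_{j=1}^nq^{j-1}\binom{n-j}{k-1}.
\]
Pascal's rule gives $(1-q)A_k+A_{k-1}=\binom n{k-1}$ for $2\le k\le n$. This also holds for $k=1$ if we set $A_0=g_0=q^n$. Therefore
\[
g_{k-1}+(1-q)\frac{n-k+1}k\,g_k=1,\qquad1\le k\le n.
\]
Moreover $g_0\le g_1\le\cdots\le g_n=1$. Applying the recurrence at $k+1$ and at $k$ yields
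\[
1+(1-q)\frac{n-k}{k+1}\le\frac1{g_k}\le1+(1-q)\frac{n-k+1}k ,
\]
where the left inequality is trivial for $k=n$. By \eqref{eq:g}, uniformly in $q$ and $k$,
\begin{equation}\label{eq:geometric}
\pi_1D=1+(1-q)(\log n+O(1)),
\qquad
\frac{\pi_1}{\rho_k}=1-q+\frac{qk}n+O\Bigl(\frac1k\Bigr).
\end{equation}

By compactness, it suffices to prove that the ratio tends to one along any subsequence of $n$, with parameters $q=q_n$, on which $b_n(q)\to b\in[0,\infty]$. If $b<\infty$, then $q\to1$ and $\pi_1D\to1+2b$. Proposition~\ref{prop:flat} gives $W_n(q)\to\Phi(b)>0$.

If $b=\infty$, then $\zeta=\max_kz_k=1/(\pi_1D)\to0$. Hence, by \eqref{eq:geometric},
\[
U=\frac1n\sum_{k=1}^nz_k\sim\frac{1-q/2}{(1-q)\log n}=\frac1{4b_n(q)}.
\]
Also $U\ge G\ge\Gamma(\zeta,1-\zeta)=(1-\zeta)U$, so Theorem~\ref{thm:general} gives $W_n(q)\sim U$. Finally, $\Phi(b)\sim1/(4b)$ as $b\to\infty$.
\end{proof}

\begin{remark}[Form of the rule]
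The two terms in the integrand of $F(\lambda^*)$ cross at $t=1-\Phi(b)$. Up to this fraction of the interviews, asymptotically, the rule in Proposition~\ref{prop:flat} accepts only records, and does so at random. Afterwards it accepts every record and some applicants of bounded relative rank. For the uniform prior, these are the two phases found by \citet{BJS2014}. The new term $2b\lambda^*$ is the limiting probability of hiring within a vanishing initial fraction of the interviews.
\end{remark}

\section{Relation to Glass: a known rank}
\label{sec:glass}

The applicant of \citet{Glass2012} has prior $\delta_j$. For $j\ge2$ this prior is not monotone, but Proposition~\ref{prop:cost} and Theorem~\ref{thm:general} still apply.

\begin{theorem}[Known rank]\label{thm:known}
As $n\to\infty$,
\[
W_n(\delta_2)\sim\frac{\log\log n}{\log n},
\qquad
W_n(\delta_j)\sim\bigl((j-2)\log n\bigr)^{-1/(j-1)}\quad\text{for fixed }j\ge3.
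\]
If $j_n\in\{1,\ldots,n\}$ and $j_n/\log\log n\to\beta\in[0,\infty]$, then
\[
W_n(\delta_{j_n})\to\theta\log\frac1\theta,
\qquad
\theta=\max\bigl\{e^{-1},\,1-e^{-1/\beta}\bigr\},
\]
with $\theta=1$ for $\beta=0$ and $\theta=1/e$ for $\beta=\infty$. The limit is $1/e$ exactly when $\beta\ge1/\log\frac e{e-1}\approx2.18$.
\end{theorem}

\begin{proof}
Under $\delta_j$ the relative rank is at most $j$, so $M_k\ge1/j$. A union bound over the better applicants gives $1-\rho_k\le jk/n$. Thus $0\le1/M_k-1\le j(1-\rho_k)\le j^2k/n$. Writing $\rho_k$ as a product of $j-1$ factors, we obtain
\begin{equation}\label{eq:known}
\begin{gathered}
H_n\le D\le H_n+j^2,\\
\Bigl(\frac{(n-k-j+2)_+}n\Bigr)^{j-1}\le\rho_k\le\Bigl(\frac{n-k+1}n\Bigr)^{j-1}.
\end{gathered}
\end{equation}

Let $j\ge2$ be fixed. The function $\varphi_a(u)=\min\{1-a,\,a/(Du^{j-1})\}$ is nonincreasing in $u>0$ and takes values in $[0,1]$. By \eqref{eq:known}, uniformly in $a$,
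\[
\Gamma(1-a,a)=\int_0^1\varphi_a(u)\,du+O(1/n).
\]
For $j=2$ the integral is at most $(1+\log D)/D$, and for fixed $a$ it is asymptotic to $a(\log D)/D$. Hence $G\sim(\log D)/D$. For $j\ge3$ we have $\int_1^\infty\varphi_a\le1/D$ and
\[
\int_0^\infty\varphi_a(u)\,du=\frac{j-1}{j-2}\,(1-a)^{(j-2)/(j-1)}\Bigl(\frac aD\Bigr)^{1/(j-1)}.
\]
This is largest at $a=1/(j-1)$, so $G\sim((j-2)D)^{-1/(j-1)}$. In both cases $D\sim\log n$ and $U\le2G\to0$. Theorem~\ref{thm:general} now gives the first two assertions.

Next let $j=j_n$, and put $\tau=1-e^{-1/\beta}$. Fix $t\in(0,1)$ and let $K=\lceil tn\rceil$. If $\beta<\infty$, then \eqref{eq:known} gives
\[
D\rho_K=(\log n)^{1+\beta\log(1-t)+o(1)}.
\]
If $\beta=\infty$, it gives $D\rho_K\le(H_n+j^2)(1-t/2)^{j-1}\to0$. Thus $D\rho_K\to\infty$ for $t<\tau$, and $D\rho_K\to0$ for $t>\tau$.

For the lower bound we may assume $\theta<1$. Take $t\in(\theta,1)$ and $p=\rho_K$, so that $a=pD\to0$. Put $y_k=(1-2a)K/(k-1)$ for $k>K$ and $y_k=0$ otherwise. Then $\rho_ky_k\le p$, and $p/M_k\le a$ by \eqref{eq:monotone}. A telescoping sum gives $y_k+\sum_{l<k}y_l/l\le1-2a$. So \eqref{eq:budget} holds, and $\liminf W_n(\delta_j)\ge t\log(1/t)$. Let $t\downarrow\theta$.

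If $\tau\le1/e$, the upper bound is the classical one. Otherwise take $t\in(1/e,\tau)$. By Proposition~\ref{prop:cost}(a), the positions $k\le K$ contribute at most $z_K\to0$. For $k>K$, \eqref{eq:feasible} implies
\[
x_{k,1}+\sum_{K<l<k}\frac{x_{l,1}}l\le1.
\]
As in the dual argument of \citet{BJS2014}, multiply by $\mu_k=1-\sum_{m=k}^{n-1}1/m$, which is nonnegative because $t>1/e$, and sum over $k>K$. Since $\sum_{k>l}\mu_k=l(1-\mu_l)$, this gives
\[
\frac1n\sum_{k>K}x_{k,1}\le\frac Kn\sum_{m=K}^{n-1}\frac1m\longrightarrow t\log\frac1t .
\]
Letting $t\uparrow\tau$ completes the proof.
\end{proof}

\section{Compulsory hiring}
\label{sec:compulsory}

Let $W_n^*(\pi)$ be the best success probability of a neutral rule that always hires. Suppose the applicant gives little weight to poor ranks. The employer can then hire poor applicants near the end without making those positions more attractive to her.

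\begin{theorem}[Compulsory hiring]\label{thm:must}
For any prior $\pi$, let $\eta=n\max_{j>n/4}\pi_j$. Then
\[
0\le W_n(\pi)-W_n^*(\pi)\le2\sqrt\eta+\frac{4(1+\log_2n)}n.
\]
Consequently $W_n^*\sim W_n$ for geometric priors with $n(1-q_n)\to\infty$, and for known ranks $j_n\le n/4$.
\end{theorem}

\begin{proof}
Let $N=\lceil n\sqrt\eta+2\log_2n\rceil+1$. If $N>n/2$, the stated bound exceeds one, so assume $N\le n/2$. Mix an optimal array with the constant array $1/n$, giving the latter weight $\sigma=\sqrt\eta+1/n$. This loses at most $\sigma$ in success probability and gives a neutral rule of level $p\ge\sigma/n$. In particular, $p\ge n^{-2}$ and $\eta/p\le n\sqrt\eta$. We change only the rows $k\ge n-N$ of this rule.

For $s\ge p$, consider the choices of row $k$ with entries in $[0,s]$ that satisfy \eqref{eq:neutral}. Their costs form a nonempty interval $[c_k^-(s),c_k^+(s)]$. As the value of a linear program with parameter $s$ on the right-hand side, $c_k^-$ is continuous, and it is nonincreasing. Thus $s-c_k^-(s)$ is continuous, strictly increasing and unbounded, and it is at most $p$ at $s=p$. We can therefore define $L_k\ge p$ by
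\[
L_n=p,\qquad L_k-c_k^-(L_k)=L_{k+1}.
\]
By backward induction, every neutral rule of level $p$ has $S_k\ge L_k$. Starting from $S_{n-N}$, we may then choose the rows $k=n-N,\ldots,n-1$ so that
\[
S_{k+1}=\max\{L_{k+1},\,S_k-c_k^+(S_k)\}.
\]
Once $S_k=L_k$, this equality persists. Hence either $S_n=p$, or all $N$ of these rows have the maximal cost $c_k^+(S_k)$.

We exclude the second alternative. For $k\ge n/2$ and $i>k/2$ we have $Z_{k,i}\ge i>n/4$, so $kw_{k,i}\le\eta$ by \eqref{eq:bayes}. Take the row equal to $s$ for $i>k/2$ and to $0$ elsewhere. If the sum in \eqref{eq:neutral} is at most $p$, raise the other entries until it equals $p$. The cost is then at least $s/2$. If the sum exceeds $p$, scale the row down, and the cost is at least $p/\eta$. So each row of maximal cost either removes at least half of $S_k$ or removes at least $p/\eta$ from it. Since $S_n\ge n^{-2}$, at most $2\log_2n$ rows are of the first kind. At most $\eta/p\le n\sqrt\eta$ are of the second. Together these are fewer than $N$ rows.

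Therefore $S_n=p$, and accepting the last applicant whenever she is reached preserves neutrality. The total loss is at most $\sigma+(N+1)/n$, which is within the stated bound.

By Remark~\ref{rem:worst}, $(\log n)/n=o(W_n)$ for every sequence of priors. For $\delta_j$ with $j\le n/4$ we have $\eta=0$. For the geometric prior with $h=n(1-q)\to\infty$ we have $\eta=O(he^{-h/4})$, while Theorem~\ref{thm:main} gives $1/W_n(q)=O(1+h)$. Hence $\sqrt\eta=o(W_n)$ in both cases.
\end{proof}

\begin{remark}[Moderate confidence helps the employer]
Under the uniform prior $c_k=p$, so compulsory hiring forces $p=1/n$ and $x_{k,1}\le\min\{k,n-k+1\}/n$. This gives $W_n^*\le1/4+o(1)$, in agreement with \citet{BJS2014}. By Theorems~\ref{thm:main} and~\ref{thm:must}, however,
\[
W_n^*(q_n)\to1-\frac1{\sqrt2}>\frac14
\qquad\text{if}\qquad
\frac1n\ll1-q_n\ll\frac1{\log n},
\]
while $W_n^*(0)\to0$. For large $n$, the value under compulsory hiring is therefore not monotone in $q$.
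\end{remark}

\section{Discussion}

The logarithms in these results come from the first interviews. A confident applicant is almost sure to be a record there, so offering her probability $p$ at position $k$ costs about $p/k$. These costs add up to about $p\log n$ and almost never produce the best applicant. Late records can be accepted with probability bounded away from zero only if her chance of being one is $O(1/\log n)$. That chance is of order $1-q$ for a geometric prior with $1-q\ge1/n$, and it is exponentially small in a known rank $j$. This accounts for the two scales $\log n$ and $\log\log n$.

The employer does need information about the prior. The level of a neutral rule is always $x_{1,1}$. If one rule is neutral for $n$ distinct values of $q$, then for each $k$ the polynomial
\[
\sum_{j=1}^nq^{j-1}\bigl(P(T=k\mid R_k=j)-x_{1,1}\bigr)
\]
vanishes identically, and the success probability is $x_{1,1}\le1/n$. We leave open how much can be recovered when the rule need only be approximately neutral over a range of priors.

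\end{document}
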